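# The best and the worst holding times for perfect simulation of a continuous one-dimensional loss network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium of a loss network is insensitive to the law of the holding times, so the clan of ancestors method is free to choose this law. We let it depend on the length of a call, but not on its position. For a network on $\mathbb R$ with rate $\lambda$ and length distribution $\pi$ of finite mean $\rho_1$, suitable holding times make the clan finite whenever $\lambda\rho_1<j_0^2/4=1.4457\ldots$, where $j_0$ is the first positive zero of the Bessel function $J_0$. Up to universal constants, the supremum of the critical value over all holding times is $1/\sup_u u\,\pi[u,\infty)$ and the infimum is $1/\sqrt{\rho_2}$, where $\rho_2$ is the second moment of $\pi$.

## 1 Introduction

In the continuous loss network of Kelly (1991), calls request segments of an infinite cable of capacity $C$. Their left ends arrive at rate $\lambda$ per unit length, their lengths have distribution $\pi$, and their holding times are exponential with mean one. A request is refused if some point of its segment already carries $C$ calls. Write $\rho_1<\infty$ and $\rho_2\le\infty$ for the first two moments of $\pi$.

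Ferrari and Garcia (1998) proved ergodicity for small $\lambda$ under a third moment condition. Ferrari, Fernández and Garcia (2002) introduced the *Backward-Forward Algorithm*, which samples a window of the infinite-volume equilibrium provided that its *clan of ancestors* is finite. They proved finiteness for $\lambda<1/(\rho_2+\rho_1+1)$. Garcia and Marić (2002, 2005) raised this bound twice, to

$$
\lambda_c^{*}=\frac1{\rho_1+\sqrt{\rho_2}}\qquad\text{and}\qquad
\lambda_c^{**}=\frac4{3\rho_1+\sqrt{\rho_1^2+8\rho_2}}\le\frac{2}{3\rho_1}.
\tag{1.1}
$$

The second is the best explicit bound that we have found in the literature. Their simulations place the true critical value near $2.82\,\lambda_c^*$, which is at most about $1.41/\rho_1$.

The improvement from $\lambda_c^*$ to $\lambda_c^{**}$ comes from calls that are alive at the births of two successive ancestors and should be counted only once. The number of such calls depends on how long the different calls are held. The equilibrium does not, by the insensitivity of loss networks (Burman, Lehoczky and Lim, 1984; Zachary, 2007). This suggests a question that does not seem to have been asked: *how far can the critical value be moved by changing the holding times, with the offered traffic kept fixed?*

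Let $\overline\lambda_c$ and $\underline\lambda_c$ be the supremum and the infimum of the critical value over all holding time laws, which may depend on the length of the call. Let

$$
\rho_w=\sup_{u>0}u\,\pi[u,\infty)
$$

be the weak first moment, so that $\rho_w\le\rho_1\le\sqrt{\rho_2}$. For every $\pi$ with finite mean we prove

$$
\overline\lambda_c\ \ge\ \frac{j_0^2}{4\rho_1}=\frac{1.4457\ldots}{\rho_1},
\tag{1.2}
$$

and

$$
\frac1{8e\,\rho_w}\le\overline\lambda_c\le\frac{360}{\rho_w},
\qquad\qquad
\frac1{2\sqrt{\rho_2}}\le\underline\lambda_c\le\frac{1200}{\sqrt{\rho_2}}.
\tag{1.3}
$$

These are Theorems 5.8, 6.5 and 7.1. The lower bound on $\underline\lambda_c$ follows from the known argument for $\lambda_c^*$.

Bound (1.2) needs no second moment and is always more than $2.16\,\lambda_c^{**}$. It also exceeds the simulated critical value of the original algorithm. Both lower bounds on $\overline\lambda_c$ are obtained with mixtures of exponential holding times, and for these we check that the algorithm samples the right measure.

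The good holding times place the calls on widely separated time scales, with the longer calls on the slower ones. The clan then grows scale by scale, as an avalanche of the Bak–Sneppen model grows when its threshold is raised. This description of avalanches is due to Maslov (1996) and Maslov, De Los Rios, Marsili and Zhang (1998), and was developed rigorously by Meester and Znamenski (2003, 2004). Hénard (2026) uses it to bound the threshold of the one-sided lattice model. Equation (5.7) below is a continuum relative of their equations, written for a half-line, and it can be solved explicitly. Weak moments play a role similar to that of $\rho_w$ in the work of Gouéré (2009) on non-oriented continuum percolation.

## 2 Loss networks with other holding times

Throughout, $\pi$ is a probability on $(0,\infty)$ with finite mean. A call is an interval $\gamma=[x,x+u]$, and we write $w(d\gamma)=\lambda\,dx\,\pi(du)$. Let $M(\gamma,\eta)=1$ if adding $\gamma$ to the configuration $\eta$ leaves every point covered at most $C$ times, and let $M(\gamma,\eta)=0$ otherwise. Kelly's network has generator

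$$
Af(\eta)=\int\big(f(\eta+\delta_\gamma)-f(\eta)\big)M(\gamma,\eta)\,w(d\gamma)+\sum_{\gamma\in\eta}\big(f(\eta-\delta_\gamma)-f(\eta)\big).
\tag{2.1}
$$

A *clock* is a measurable family $G=(G_u)_{u>0}$ of probabilities on $(0,\infty)$ with finite means $m_u$. In the network with clock $G$, a call of length $u$ is attempted at rate $w(d\gamma)/m_u$ and is held for a time with law $G_u$. The offered traffic is $w$ for every clock.

We call a clock *Markovian* if

$$
\frac{G_u(ds)}{m_u}=\sum_k p_k(u)\,r_k^2e^{-r_ks}\,ds,\qquad p_k\ge0,\quad\sum_kp_k(u)=1,\quad r_k>0,
$$

and only finitely many $p_k$ are non-zero on each bounded set of lengths. In words, a fraction $p_k(u)$ of the traffic of length $u$ forms *class* $k$, whose birth and death rates are both multiplied by $r_k$.

## 3 Graphical construction and critical values

The *free process* is the Poisson process of rectangles $R=(x,u,b,s)$ with intensity

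$$
\lambda\,dx\,\pi(du)\,db\,\frac{G_u(ds)}{m_u},\qquad x,b\in\mathbb R .
$$

We set $\mathrm{Basis}(R)=[x,x+u]$, $\mathrm{Birth}(R)=b$ and $\mathrm{Life}(R)=(b,b+s]$, and write $y(R)=x+u$ for the right end. The bases of the rectangles alive at a fixed time form a Poisson process of intensity $w$.

A *source* is a pair $(J,t)$, where $J$ is a closed interval or half-line and $t$ is a time. Its first generation of ancestors is

$$
\mathbf A_1^{J,t}=\{R:\ \mathrm{Basis}(R)\cap J\neq\emptyset,\ t\in \mathrm{Life}(R)\}.
$$

The first generation of a rectangle $R$ is that of the source $(\mathrm{Basis}(R),\mathrm{Birth}(R))$. Iterating and taking the union of all generations gives the clan $\mathbf A^{J,t}$.

There is *no backward oriented percolation* if $\mathbf A^{J,0}$ is almost surely finite for every bounded $J$. Every rectangle is alive at some rational time, so in that case all rectangles have finite clans almost surely.

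Deleting rectangles or shortening their bases can only shrink a clan. Hence each clock has a critical value $\lambda_c(G)$, the supremum of the rates without percolation. We define

$$
\overline\lambda_c=\sup_G\lambda_c(G),\qquad \underline\lambda_c=\inf_G\lambda_c(G).
$$

The first bound in (1.1) holds for every clock. A source of length $u$ has on average $\lambda(u+v)\pi(dv)$ first-generation ancestors with length in $dv$. If $\rho_2<\infty$, the function $\varphi(u)=u+\sqrt{\rho_2}$ satisfies

$$
\int(u+v)\varphi(v)\,\pi(dv)=(\rho_1+\sqrt{\rho_2})\,\varphi(u).
$$

By the Mecke formula, the $n$th generation has mean size at most $(\lambda/\lambda_c^*)^n\varphi(u)/\sqrt{\rho_2}$. Therefore

$$
\underline\lambda_c\ge\lambda_c^*\ge\frac1{2\sqrt{\rho_2}}.
\tag{3.1}
$$

## 4 The Backward-Forward Algorithm with a Markovian clock

The backward step constructs $\mathbf A^{J,0}$ one source at a time. The first generation of a source of length $u$ is a Poisson process of finite mass $\lambda(u+\rho_1)$, and it is sampled outside the regions already examined. The forward step visits the clan in order of birth and keeps a rectangle if the kept rectangles alive at its birth leave room for it. The output is the set of kept calls that meet $J$ and are alive at time $0$.

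Let $\mu_n$ be the Poisson law of intensity $w$ on the calls contained in $[-n,n]$, conditioned on no point being covered more than $C$ times.

**Proposition 4.1.** *Suppose that some Markovian clock has no backward oriented percolation. Then $\mu_n$ converges to a measure $\mu$, in total variation on the calls meeting any bounded window, and the algorithm with this clock samples such a window of $\mu$. The measure $\mu$ does not depend on the clock and satisfies detailed balance for (2.1).*

*Proof.* The rectangles with basis in $[-n,n]$ belong to finitely many classes, and there are arbitrarily early times at which none of them is alive. Applying the forward step to these rectangles alone gives a stationary Markov jump process of calls labelled by class. A call of class $k$ is born at rate $r_kp_k(u)M(\gamma,\eta)w(d\gamma)$ and dies at rate $r_k$.

The factor $r_k$ cancels from the detailed balance equations. So the unique invariant law is the labelled Poisson law conditioned on the capacity constraint, and forgetting the labels gives $\mu_n$.

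Once $[-n,n]$ contains all the bases in $\mathbf A^{J,0}$, this process agrees at time $0$ with the output of the algorithm on the calls meeting $J$. This proves the convergence and identifies the output. The limit does not depend on the clock because $\mu_n$ does not.

Finally, let $f(\gamma,\eta)$ be bounded, vanish unless $\gamma\subset J$, and depend only on the calls of $\eta$ meeting $J$. For large $n$,

$$
\int\sum_{\gamma\in\eta}f(\gamma,\eta-\delta_\gamma)\,\mu_n(d\eta)=\iint f(\gamma,\eta)M(\gamma,\eta)\,w(d\gamma)\,\mu_n(d\eta).
$$

In the coupling above, the sum has at most $|\mathbf A_1^{J,0}|$ terms. Dominated convergence gives the same identity for $\mu$. $\square$

## 5 Dominating the clan one time scale at a time. Lower bounds

In this section a *system* is a free process with finitely many classes, possibly none, each having a fixed length and exponential lifetimes. The *load* of a class is its length multiplied by the density of its living calls. It does not depend on the unit of length.

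We study a system through the clan $\mathbf C=\mathbf A^{(-\infty,0],0}$ of a half-line. Define

$$
X=\sup\big(\{0\}\cup\{y(R):R\in\mathbf C\}\big),\qquad F(z)=\mathbb E\,e^{zX},\qquad Z(z)=\mathbb E\sum_{R\in\mathbf C}e^{z\,y(R)}.
$$

Fix $\theta>0$ and note that $F(\theta)\le1+Z(\theta)$.

**Proposition 5.1.** *If $Z(\theta)<\infty$, then $Z(\theta')<\infty$ for $0<\theta'\le\theta$, and $\mathbb E|\mathbf A^{J,0}|<\infty$ for every bounded $J$.*

*Proof.* Let $Z_0(z)$ be the same expected sum over the clan of $([-1,0],0)$. It is finite at $z=\theta$. The system is invariant under reflection and its lengths are bounded, so $Z_0$ is also finite at $-\theta$. By convexity it is finite on $[-\theta,\theta]$.

The value $z=0$ gives the second assertion. Covering the half-line by unit intervals gives $Z(\theta')\le Z_0(\theta')/(1-e^{-\theta'})$. $\square$

For real power series, write $f\preceq g$ if each coefficient of $f$ is at most the corresponding coefficient of $g$. The series with $\|f\|=\sum_n|f_n|\theta^n<\infty$ form a Banach algebra. On it define

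$$
\mathcal D\Big(\sum_{n\ge0}g_nz^n\Big)=\sum_{n\ge2}g_nz^{n-1},\qquad V(f)=f\cdot\mathcal D(e^zf).
$$

Since $\|\mathcal Dg\|\le\|g\|/\theta$, the map $V$ is Lipschitz on bounded sets. Also, $0\preceq f\preceq g$ implies $0\preceq V(f)\preceq V(g)$.

### 5.1 Adding a slow class

**Proposition 5.2.** *Take a system with $Z(\theta)<\infty$. Add an independent class with length $1$, load $\varepsilon$ and death rate $r$, and mark the quantities of the enlarged system by $+$. Suppose that*

$$
\beta:=\frac{\varepsilon e^\theta F(\theta)}{\theta}<1 .
$$

*Given $\zeta>0$, the following hold for all sufficiently small $r$.*

*(a) $Z^+(\theta)<\infty$.*

*(b) There is a series $\mathcal E\succeq0$ such that*

$$
F^+\preceq F+\varepsilon V(F)+\mathcal E,\qquad \|\mathcal E\|\le \frac{F(\theta)\beta^2}{1-\beta}+\zeta .
$$

*In particular, $F^+(\theta)\le F(\theta)/(1-\beta)+\zeta$.*

*(c) The clan of $([0,1],0)$ contains a rectangle of the new class with probability at most $\varepsilon(3+2\,\mathbb EX)$.*

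*Proof.* Call the old rectangles *fast* and the new ones *slow*. The *fast clan* of a source is its clan in the old system. Its *children* are the slow rectangles in the first generation of the source or of a member of its fast clan.

*The law of the children.* Consider the source $((-\infty,0],0)$ and condition on its fast clan $\mathbf C$. For $x\in\mathbb R$, list the birth times of the members of $\mathbf C$ whose bases meet $[x,x+1]$, and add the time $0$ if $x\le0$. Call these times $t_1>\dots>t_{N(x)}$. The half-line and the bases in $\mathbf C$ cover exactly $(-\infty,X]$, so $N(x)\ge1$ if and only if $x\le X$.

A slow rectangle with left end $x$ is a child if and only if it is alive at one of the listed times. Classify the children by the earliest such time. Their left ends then form a Poisson process of intensity $\varepsilon\kappa_r(x)\,dx$, where

$$
\kappa_r(x)=\mathbf 1\{x\le X\}+\sum_{i<N(x)}\big(1-e^{-r(t_i-t_{i+1})}\big)\le N(x).
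$$

A basis with right end $y$ meets $[x,x+1]$ only if $x\le y$. Hence

$$
\mathbb E\int N(x)e^{\theta x}dx\le\frac{1+Z(\theta)}{\theta}<\infty .
$$

As $r\downarrow0$ we have $\kappa_r(x)\downarrow\mathbf 1\{x\le X\}$, and dominated convergence gives

$$
\beta_r:=\mathbb E\sum_{Q\text{ child}}e^{\theta y(Q)}=\varepsilon\,\mathbb E\int\kappa_r(x)e^{\theta(x+1)}dx\ \downarrow\ \beta .
\tag{5.3}
$$

The same computation applies to the source $([0,1],0)$, with the domination supplied by Proposition 5.1. By reflection, the interval covered by this source and its fast clan has mean length at most $1+2\,\mathbb EX$. So its mean number of children tends to a limit not exceeding $\varepsilon(2+2\,\mathbb EX)$. A source without children has no slow rectangle in its clan, which proves (c).

*A branching process.* Start with one individual at position $0$. An individual $Q$ at position $y_Q$ takes an independent copy of the enlarged free process. In this copy it constructs the fast clan and the children of the half-line $(-\infty,y_Q]$. The position of a child is its right end. Let $X_Q\ge0$ be the distance by which this fast clan extends beyond $y_Q$.

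To compare this process with the true clan, explore the clan of $([-n,0],0)$ as follows. To treat a source, reveal its first generation, and then recursively the first generation of each newly found fast rectangle. Each newly found slow rectangle joins a queue of sources to be treated later.

When a source is taken up, the free process is still Poisson outside the region revealed so far. Filling that region with independent Poisson points gives a copy of the free process that is independent of the past. Every rectangle newly found from this source belongs to its fast clan or to its children in the copy. By Proposition 5.1 there are finitely many of them, so every source in the queue is eventually treated. Replacing a source by the half-line with the same right end only adds rectangles, and we give the extra children independent copies of their own.

Thus the true clan is embedded, with right ends preserved, among the individuals of the branching process and the members of their fast clans. Let $n\to\infty$. By monotone convergence, it suffices to bound the corresponding expectations for the branching process.

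Take $r$ so small that $\beta_r<1$, and write $|Q|$ for the generation of $Q$. Then $\mathbb E\sum_{|Q|=n}e^{\theta y_Q}=\beta_r^n$. Hence $Z^+(\theta)\le(1+Z(\theta))/(1-\beta_r)$, which proves (a).

*The moments.* Let $\widehat X=\sup_Q(y_Q+X_Q)$, where the initial individual contributes $X$. For each integer $p\ge1$,

$$
\widehat X^p\le X^p+\sum_{|Q|=1}\big(\max(X,y_Q+X_Q)^p-X^p\big)+\sum_{|Q|\ge2}(y_Q+X_Q)_+^p .
\tag{5.4}
$$

Take expectations, multiply by $z^p/p!$ and sum over $p$. In the first sum, split the intensity of the children into $\varepsilon\mathbf 1\{x\le X\}$ and the non-negative remainder.

Let $X'$ be an independent copy of $X$. After the substitution $v=x+1+X'-X$, the first part contributes

$$
\varepsilon\,\mathbb E\Big[e^{zX}\int_0^{1+X'}(e^{zv}-1)\,dv\Big]=\varepsilon F\cdot\mathcal D(e^zF)=\varepsilon V(F).
$$

The remainder and the last sum in (5.4) contribute a series $\mathcal E\succeq0$. Evaluating it at $z=\theta$ gives

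$$
\|\mathcal E\|\le F(\theta)\Big(\beta_r-\beta+\frac{\beta_r^2}{1-\beta_r}\Big).
$$

By (5.3), this has the required bound for small $r$. The last assertion of (b) follows from $\varepsilon\|V(F)\|\le\beta F(\theta)$. $\square$

### 5.2 Iteration

Consider finitely or countably many classes, with lengths $u_1\le u_2\le\cdots$ and loads $\varepsilon_k$ such that $\sum_k\varepsilon_k<\infty$. We choose their death rates successively. Let $X_k$ be the variable $X$ for the first $k$ classes, and put

$$
F_k(z)=\mathbb E\exp(zX_k/u_k),\qquad F_0=1,\quad u_0=u_1 .
$$

To add class $k+1$, take $u_{k+1}$ as the unit of length. By Proposition 5.1, the condition $Z(\theta)<\infty$ survives this change of unit. The function $F$ of Proposition 5.2 becomes

$$
F(z)=F_k(zu_k/u_{k+1})\preceq F_k(z).
\tag{5.5}
$$

This inequality is the reason for making the longer calls slower.

**Proposition 5.6.** *Suppose that at every step $\beta<1$ and the death rate is chosen as in Proposition 5.2. If $\sup_kF_k(\theta)<\infty$, then the union of all the classes has no backward oriented percolation.*

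*Proof.* The clan of $([0,u_1],0)$ in the first $k$ classes is finite by Proposition 5.1. By Proposition 5.2(c), adding class $k+1$ changes it with probability at most $\varepsilon_{k+1}(3+2F_k(\theta)/\theta)$. These numbers are summable, so almost surely the clan changes only finitely often.

Each finite line of ancestors involves finitely many classes. The full clan is therefore the union of these clans, and it is finite. Any bounded interval is covered by finitely many translates of $[0,u_1]$. $\square$

### 5.3 Sub-criticality

**Small classes.** When the loads are small, Proposition 5.2(b) is a step of Euler's scheme for

$$
\Phi'(t)=V(\Phi(t)),\qquad\Phi(0)=1,
\tag{5.7}
$$

where $t$ is the accumulated load. To solve this equation, let

$$
\psi(t)=J_0(2\sqrt t)=\sum_{k\ge0}\frac{(-t)^k}{(k!)^2},\qquad S(t)=\sum_{n\ge0}\psi^{(n)}(t)\,z^n .
$$

Fix $0<T<j_0^2/4$, so that $\psi>0$ on $[0,T]$. From

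$$
\psi^{(n)}(t)=(-1)^n\sum_{k\ge0}\frac{(-t)^k}{k!\,(k+n)!}
$$

we get $S(0)=e^{-z}$ and $|\psi^{(n)}|\le e^T/n!$ on $[0,T]$. Choose $\theta>0$ with $e^T(e^\theta-1)<\min_{[0,T]}\psi$. Then $\|S(t)-\psi(t)\|<\psi(t)$, so $S(t)$ is invertible in the Banach algebra. Thus

$$
\Phi(t)=e^{-z}\,\frac{\psi(t)}{S(t)},\qquad 0\le t\le T,
$$

is a smooth curve in the algebra, with $\Phi(0)=1$. Since $S'=(S-\psi)/z$ and $e^z\Phi=\psi/S=1-(\psi'/\psi)z+\cdots$, we have

$$
\frac{\Phi'}{\Phi}=\frac{\psi'}{\psi}+\frac1z\Big(\frac\psi S-1\Big)=\mathcal D(e^z\Phi).
$$

So $\Phi$ solves (5.7) on $[0,T]$.

We now control the error of the scheme. Put $K=1+\max_{[0,T]}\|\Phi\|$. Let $B$ be a Lipschitz constant for $V$ on the ball of radius $K$, chosen so large that

$$
B\ge\tfrac12\max_{[0,T]}\|\Phi''\|+2K(e^\theta K/\theta)^2+1 .
$$

Set $\bar\varepsilon=\min\{e^{-BT},\ \theta/(2e^\theta K)\}$. Assume that all $\varepsilon_k\in(0,\bar\varepsilon]$ and that $t_k:=\varepsilon_1+\dots+\varepsilon_k\le T$ for all $k$.

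We claim that the rates can be chosen so that there are series $W_k\succeq F_k$ with

$$
d_k:=\|W_k-\Phi(t_k)\|\le\bar\varepsilon\,(e^{Bt_k}-1).
$$

Take $W_0=1$. If the claim holds for $k$, then $d_k\le1$ and $F_k(\theta)\le\|W_k\|\le K$. With $\varepsilon=\varepsilon_{k+1}$, this gives $\beta\le\varepsilon e^\theta K/\theta\le1/2$. Apply Proposition 5.2 with $\zeta=\varepsilon^2$ and set

$$
W_{k+1}=W_k+\varepsilon V(W_k)+\mathcal E .
$$

By (5.5) and the monotonicity of $V$, we have $W_{k+1}\succeq F_{k+1}$. Taylor's formula for $\Phi$ and the choice of $B$ give

$$
d_{k+1}\le(1+B\varepsilon)d_k+B\varepsilon^2 .
$$

Hence $d_{k+1}+\bar\varepsilon\le e^{B\varepsilon}(d_k+\bar\varepsilon)$, which proves the claim. In particular $F_k(\theta)\le K$ for all $k$, and Proposition 5.6 applies.

Suppose now that $\lambda\rho_1<j_0^2/4$. Choose $h>0$ with $T:=\lambda(\rho_1+h)<j_0^2/4$, and round all lengths up to multiples of $h$. The total load is then at most $T$. Split the traffic of each rounded length into finitely many equal classes of load at most $\bar\varepsilon$, and list the non-empty classes in order of length. With the rates chosen above, the rounded process does not percolate. Giving each original call the class of its rounded version defines a Markovian clock whose clans are smaller still.

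**Dyadic classes.** Suppose instead that $\lambda\rho_w<1/(8e)$. Round each length up to the nearest $u_k=2^k\rho_w$, $k\ge1$, and use one class for each $k$. By the definition of $\rho_w$,

$$
\varepsilon_k\le2\lambda\rho_w,\qquad\sum_k\varepsilon_k\le2\lambda(\rho_w+\rho_1)<\infty .
$$

Take $\theta=1$ and suppose that $F_k(1)\le4$, which holds for $k=0$. By Jensen's inequality, the function $F$ in (5.5) satisfies $F(1)=F_k(1/2)\le2$. Hence $\beta\le4e\lambda\rho_w<1/2$. For small $\zeta$, Proposition 5.2(b) gives

$$
F_{k+1}(1)\le\frac{2}{1-\beta}+\zeta\le4 .
$$

Proposition 5.6 applies again.

The two constructions, together with Propositions 4.1 and 5.1, prove the following theorem.

**Theorem 5.8.** *Let $\pi$ have finite mean, and suppose that*

$$
\lambda<\max\Big\{\frac{j_0^2}{4\rho_1},\ \frac1{8e\,\rho_w}\Big\}.
$$

*Then there is a Markovian clock, depending on $\lambda$ and $\pi$, with no backward oriented percolation. For every capacity $C$, the Backward-Forward Algorithm with this clock stops almost surely and samples any bounded window of $\mu$. If $\pi$ has bounded support, the clan of the window has finite mean size.*

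*Remark.* The table compares (1.2) with the proved and simulated values of Garcia and Marić (2005), both of which refer to exponential holding times of mean one. For constant length we quote their regression estimate.

| $\pi$ | $\lambda_c^{**}$ | simulated critical value | $j_0^2/(4\rho_1)$ |
|---|---|---|---|
| length $1$ | 0.667 | 1.412 | 1.446 |
| $U(0,1)$ | 1.247 | 2.614 | 2.892 |
| Beta(2,1) | 0.974 | 2.089 | 2.169 |
| Beta(2,2) | 1.279 | 2.675 | 2.892 |
| Beta(3,1) | 0.876 | 1.860 | 1.928 |
| Beta(3,2) | 1.085 | 2.308 | 2.410 |
| Beta(1,2) | 1.817 | 3.798 | 4.337 |

## 6 Percolation for every clock. Upper bound

An upper bound on $\overline\lambda_c$ must cover clocks like those of Section 5, in which each time scale carries very little load. A block construction that uses only the calls of one time scale does not suffice for them. We show that the faster calls give the slower ones a large effective length, and that at some scale this length compensates for the small load.

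Let $\nu$ be a measure on $(0,\infty)$, put $g(s)=\nu(s,\infty)$, and assume that

$$
360\le\int_0^\infty g(s)\,ds=\int s\,\nu(ds)<\infty .
\tag{6.1}
$$

Consider a Poisson process of points $P=(x,b,s)$ with intensity $dx\,db\,\nu(ds)$. Write $P\to P'$ if

$$
x<x'\le x+1\qquad\text{and}\qquad b'<b\le b'+s' .
\tag{6.2}
$$

If the points are read as rectangles of length one, this says that $P'$ is a first-generation ancestor of $P$ lying to its right. The relation involves $P$ only through its position $(x,b)$, so a chain of arrows may start from any position.

Call $(x,b)$ *$(L,D)$-good* if there is a chain $(x,b)=P_0\to\dots\to P_n$, with $n\ge0$, such that

$$
x_n+1\ge x+L\qquad\text{and}\qquad b_n\ge b-D .
$$

Stopping the chain at the first such index shows that this event depends only on the points with position in $(x,x+L)\times[b-D,b)$. Its probability $q(L,D)$ is non-increasing in $L$ and non-decreasing in $D$, and $q(1,D)=1$.

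We shall use the following *joining rule*. Suppose that $(x,b)$ is $(L,D)$-good and that $P'$ satisfies

$$
x<x'\le x+L,\qquad b'<b-D,\qquad b'+s'\ge b .
$$

Then a chain leads from $(x,b)$ to $P'$, with its intermediate points in the box above. Indeed, $P_i\to P'$ for the first $i$ with $x_i+1\ge x'$.

**Proposition 6.3.** *Under (6.1), there are $L,h>0$ such that $q(L,h)\ge0.9$ and $Lh\,g(7h)\ge4$.*

*Proof.* Suppose not. Since $q$ is monotone in its second argument,

$$
q(L,D)\ge0.9\quad\Longrightarrow\quad g(s)<\frac{28}{Ls}\ \text{ for all }s\ge7D .
\tag{6.4}
$$

Let $L_k=(3/2)^k$ and $c_k=(8k+102)/L_k$, so that $\sum_{k\ge0}c_k=354$. Choose $D_0>0$ with $\int_0^{14D_0}g\le1$. We construct $D_{k+1}\ge14D_k$ inductively so that

$$
q(L_{k+1},D_{k+1})\ge q(L_k,D_k)-e^{-k-3},\qquad\int_{14D_k}^{14D_{k+1}}g\le c_k .
$$

This will give $\int_0^\infty g\le355$, contradicting (6.1).

Suppose that $D_0,\dots,D_k$ have been constructed, and write $L=L_k$ and $D=D_k$. Since $\sum_{i\ge0}e^{-i-3}<0.1$, we have $q(L,D)\ge0.9$. Put $a_j=(14+2j)D$. By (6.4), $g\le2/(LD)$ on $[a_0,\infty)$.

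The induction hypothesis gives $\int_0^{a_0}g\le355-c_k$, so $\int_{a_0}^\infty g>c_k$. There is therefore a least $n\ge1$ with

$$
\int_{a_0}^{a_n}g\ge\frac{8(k+3)}{L}.
$$

Set $D_{k+1}=a_n$. The interval $[a_{n-1},a_n]$ contributes at most $4/L$ to the integral. Using (6.4) on $[a_n,14a_n]$, we obtain

$$
\int_{14D_k}^{14D_{k+1}}g\le\frac{8(k+3)+4+28\log14}{L}\le c_k .
$$

For $0\le j<n$, call $P'$ a *$j$-candidate* if

$$
L/2<x'\le L,\qquad a_j<-b'\le a_j+D,\qquad b'+s'\ge0 .
$$

The number of $j$-candidates is Poisson with mean $\alpha_j=\frac L2\int_{a_j}^{a_j+D}g\le1$. Since $g$ is non-increasing,

$$
\sum_{j<n}\alpha_j\ge\frac L4\int_{a_0}^{a_n}g\ge2(k+3).
$$

Let $E_j$ be the event that a $j$-candidate exists and that the leftmost one is $(L,D)$-good. Conditioning on the leftmost candidate does not affect the process to its right. Hence

$$
\mathbb P(E_j)\ge0.9(1-e^{-\alpha_j})\ge\alpha_j/2 .
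$$

The event $E_j$ depends only on the points with $-b\in(a_j,a_{j+1}]$. So these events are independent, and the probability that none occurs is at most $e^{-k-3}$.

If the origin is $(L,D)$-good and some $E_j$ occurs, the joining rule shows that the origin is $(3L/2,a_n)$-good. This completes the induction. $\square$

**Blocks.** Take $L$ and $h$ from Proposition 6.3. Consider the sites $v=(i,j)\in\mathbb Z^2$ with $i+j$ even, with edges from $(i,j)$ to $(i+1,j+1)$ and to $(i+1,j+3)$. This graph is a copy of the oriented square lattice. The cells

$$
\Delta_v=\big(iL/2,\,(i+2)L/2\big]\times\big[-(2j+1)h,\,-(2j-1)h\big)
$$

are disjoint. Let $P_v=(x_v,b_v,s_v)$ be the leftmost point with $s_v>7h$ and position in

$$
\big(iL/2,\,(i+1)L/2\big]\times\big[-2jh,\,-(2j-1)h\big).
$$

Let $O_v$ be the event that $P_v$ exists and is $\big((i+2)L/2-x_v,\ h\big)$-good. These events are translates of one another, and $O_v$ depends only on the points with position in $\Delta_v$. Conditioning on $P_v$ as before gives

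$$
\mathbb P(O_v)\ge0.9\,\big(1-e^{-Lh\,g(7h)/2}\big)\ge0.9\,(1-e^{-2})>3/4 .
$$

Suppose that there is an edge from $v=(i,j)$ to $v'$ and that $O_v$ and $O_{v'}$ both occur. Then

$$
x_v<x_{v'}\le(i+2)L/2,\qquad b_{v'}<b_v-h,\qquad b_{v'}+s_{v'}>-(2j-1)h>b_v .
$$

By the joining rule, a chain within $\Delta_v\cup\Delta_{v'}$ leads from $P_v$ to $P_{v'}$.

Liggett (1995) proved that independent oriented site percolation on the square lattice has critical probability at most $3/4$. So there is an infinite chain with positive probability.

Now take any clock, and suppose that $\lambda\rho_w>360$. Choose $u$ with $\lambda u\,\pi[u,\infty)\ge360$. Delete the calls shorter than $u$, cut the others to length $u$, and take $u$ as the unit of length. What remains is the process above, with

$$
\nu(ds)=\lambda u\int_{[u,\infty)}\frac{G_v(ds)}{m_v}\,\pi(dv),\qquad\int s\,\nu(ds)=\lambda u\,\pi[u,\infty).
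$$

An infinite chain gives a rectangle with an infinite clan. Combining this with Theorem 5.8, we obtain the following theorem.

**Theorem 6.5.** *Let $\pi$ have finite mean. If $\lambda\rho_w>360$, there is backward oriented percolation for every clock. Consequently,*

$$
\frac1{8e\,\rho_w}\le\overline\lambda_c\le\frac{360}{\rho_w}.
$$

## 7 The worst clock. Exchanging space and time

The construction of Section 6 also shows that (3.1) has the right order. Suppose that $\lambda\sqrt{\rho_2}>1200$, where $\rho_2$ may be infinite. Choose $H$ so that $\sigma^2=\int\min(u,H)^2\,\pi(du)$ satisfies $\lambda\sigma\ge1200$. Cut all calls to length at most $H$, and let $U$ denote the resulting random length.

Put $p=1/(\lambda\sigma)$. For $0<\tau<1$, consider the clock

$$
\frac{G_u}{m_u}=\frac p\tau\,\delta_\tau+(1-p)\,\delta_1 .
$$

Call a rectangle *fast* if its lifetime is $\tau$ and *slow* if its lifetime is $1$.

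Consider a slow rectangle with left end $\xi$ and birth time $t$. Its *reach* $\ell$ is the largest $a\ge0$ such that the basis of some fast rectangle alive at time $t$ contains $[\xi,\xi+a]$. We set $\ell=0$ if there is no such $a$. The law of the reach does not depend on $\tau$:

$$
\mathbb P(\ell>a)=1-\exp\big(-p\lambda\,\mathbb E(U-a)_+\big)\ge(1-e^{-1})\,p\lambda\,\mathbb E(U-a)_+ .
$$

The inequality uses $p\lambda\,\mathbb EU\le1$. Integrating over $a$ gives $\mathbb E\ell\ge0.31\,\sigma$, and so

$$
(1-p)\lambda\,\mathbb E\ell\ge0.31(\lambda\sigma-1)>360 .
$$

Represent a slow rectangle by the point $(x,b,s)=(t,\xi,\ell)$, thereby exchanging space and time. If the reaches were independent, the points with $\ell>0$ would form the Poisson process of Section 6 with $\nu(ds)=(1-p)\lambda\,\mathbb P(\ell\in ds)$. This measure satisfies (6.1), so take its cells $\Delta_v$ and events $O_v$. Choose $N$ so that, for independent reaches,

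$$
\mathbb P\big(O_v\text{ occurs and }\Delta_v\text{ contains at most }N\text{ slow rectangles}\big)>3/4 .
$$

None of these choices depends on $\tau$.

It remains to deal with the dependence between the reaches. Call two slow rectangles *close* if their left ends differ by at most $H$ and their birth times by at most $\tau$. The reaches of rectangles that are not close are determined by disjoint parts of the fast process.

Examine the cells in a fixed order. In the current cell, reveal the positions of the slow rectangles. Declare the site closed, and reveal nothing more, in either of two cases:

- there are more than $N$ of them;
- one of them is close to another in the cell, or to one whose reach has already been revealed.

Otherwise reveal their reaches, which are independent of each other and of the past, and declare the site open if $O_v$ occurs.

Only boundedly many earlier cells can contain a rectangle close to one in the current cell, and each of them has at most $N$ revealed reaches. The positions close to a given one have area $4H\tau$. Hence the conditional probability of the second case is $O(\tau)$, uniformly in the past. For small $\tau$, the open sites therefore dominate independent site percolation with a density greater than $3/4$.

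Apply Liggett's bound to the lattice with its edges reversed. With positive probability there is a chain

$$
\cdots\to P_2\to P_1\to P_0
$$

of slow rectangles in open cells. No two of them are close.

Consider an arrow $(t,\xi,\ell)\to(t',\xi',\ell')$ of this chain. By (6.2),

$$
t<t'\le t+1\qquad\text{and}\qquad\xi'<\xi\le\xi'+\ell' .
$$

Since $\ell'\le H$ and the two rectangles are not close, $t'-t>\tau$. The fast rectangle that realizes $\ell'$ is an ancestor of the second slow rectangle. Its basis contains $\xi$, and it was born in $[t'-\tau,t')\subset(t,t+1]$. So the first slow rectangle is in turn an ancestor of this fast one. It follows that $P_0$ has an infinite clan.

Together with (3.1), this proves the last theorem.

**Theorem 7.1.** *Let $\pi$ have finite mean. If $\lambda\sqrt{\rho_2}>1200$, there is backward oriented percolation for some holding time law that takes two values and does not depend on the length. Consequently,*

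$$
\frac1{\rho_1+\sqrt{\rho_2}}\le\underline\lambda_c\le\frac{1200}{\sqrt{\rho_2}} .
$$

*Remark.* If $\rho_1<\infty=\rho_2$, then $\underline\lambda_c=0<\overline\lambda_c$. For every small $\lambda>0$, the same traffic has finite clans under one clock and percolates under another.

## 8 Conclusion

The clan of ancestors is sensitive to the holding times, although the measure being sampled is not. The ratio $\overline\lambda_c/\underline\lambda_c$ is of order $\sqrt{\rho_2}/\rho_w$, which can be arbitrarily large. The second moment in (1.1) is necessary in any criterion for finite clans that holds for all clocks. It can be dispensed with once the clock is chosen to suit the lengths.

The rates in Theorem 5.8 come from dominated convergence, and we have not estimated how widely they must be separated. By Proposition 4.1, however, any choice of rates that gives finite clans produces an exact sample. Our results concern sampling from $\mu$, and make no claim about the convergence to $\mu$ of the original dynamics (2.1). The constants $360$ and $1200$ have not been optimized, and we do not claim that $j_0^2/4$ is the best constant in (1.2).
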